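\documentclass[10pt]{article}
\usepackage[hmargin=0.9in,height=9.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{eg}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Hp}{\mathbb H^p}
\newcommand{\cF}{\mathcal F}
\newcommand{\bX}{\mathbf X}
\newcommand{\bN}{\mathbf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\begin{document}

\title{\bf On the Martingale Part of Doubly Reflected BSDEs\\ with Lipschitz Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic differential game of Bayraktar and Yao \cite{BY11}, the payoff solves a doubly reflected BSDE whose obstacles are Lipschitz functions of a controlled It\^o process. The reflecting processes of such an equation can have infinite mean. We show that the martingale part is nevertheless in $L^p$, given a Brownian filtration, a Lipschitz generator and $L^p$ data, $1<p<\infty$. The bound involves neither the gap between the obstacles nor their modulus of continuity in time.

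When the state is a martingale, the generator vanishes and the obstacles and terminal payoff are $1$-Lipschitz, the terminal values of the state and of the martingale part satisfy exactly the moment inequalities of differentially subordinate martingales, although subordination itself fails. In particular, the best $L^p$ constant is Burkholder's $p^*-1$. The $L^p$ bound extends to path-dependent Lipschitz obstacles, with another constant, and to obstacles that touch. It fails for H\"older obstacles.

\smallskip\noindent{\bf Keywords:} Doubly reflected backward stochastic differential equations, Dynkin games, square-integrable controls, Mokobodzki's condition, a priori estimates, differential subordination, Burkholder functions.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In this paper we estimate the martingale part of a doubly reflected backward stochastic differential equation (DRBSDE) without estimating its reflecting processes. The question comes from the game with square-integrable controls of Bayraktar and Yao \cite{BY11}.

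Cvitani\'c and Karatzas \cite{CK} solved DRBSDEs under Mokobodzki's condition, which asks for a square-integrable semimartingale between the obstacles. Pham and Zhang \cite{PZ} characterized this condition by a norm of the obstacles and showed that it is equivalent to square-integrability of the whole solution; see also Klimsiak and Rzymowski \cite{KR26}. Hamad\`ene and Hassani \cite{HH} replaced the condition by strict separation of the obstacles, and their method of pasting local solutions was carried to $L^p$ and $L^1$ data in \cite{EHW,BY15}. As \cite{PZ} points out, this method yields no norm estimate. When the obstacles may touch, the solution need not be a semimartingale, and its martingale part is defined locally, on suitable stochastic intervals \cite{Kl,KR24}. To our knowledge, the available bounds for the martingale part either go through a bound for the reflection or rest on a gradient estimate for a Markovian problem.

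Neither route is open in \cite{BY11}. There the state is
\begin{equation}\label{eq:X}
X_s=X_0+\int_0^s b_r\,dr+N_s,\qquad N_s=\int_0^s\sigma_r\,dB_r ,
\end{equation}
where $b$ and $\sigma$ depend on arbitrary square-integrable controls. The payoff is the first component of the solution of
\begin{equation}\label{eq:D}
\left\{\begin{aligned}
&Y_s=\xi+\int_s^T f(r,Y_r,Z_r)\,dr+\ul K_T-\ul K_s-(\ol K_T-\ol K_s)-\int_s^T Z_r\,dB_r,\\
&\ul L_s\le Y_s\le\ol L_s,\qquad \int_0^T(Y_s-\ul L_s)\,d\ul K_s=\int_0^T(\ol L_s-Y_s)\,d\ol K_s=0,
\end{aligned}\right.
\end{equation}
with $\ul L_s=\ul l(s,X_s)$, $\ol L_s=\ol l(s,X_s)$ and $\xi=h(X_T)$. The functions $\ul l<\ol l$ are Lipschitz in $x$ and only continuous in $s$. Citing \cite{EHW}, Bayraktar and Yao state that $Z$, $\ul K$ and $\ol K$ are as integrable as the data. Their comparison theorem and a priori estimate take the integrability of $Z$ as a hypothesis. For $\ul K$ and $\ol K$ the statement is false, already for $X=B$ (Example \ref{eg:zig}). Is it true for $Z$?

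It is. Put $M=\int Z\,dB$ and $p^*=\max\{p,p/(p-1)\}$. If $b=0$, $f=0$ and $\ul l,\ol l,h$ are $\gamma$-Lipschitz in $x$, we prove that
\begin{equation}\label{eq:intro}
\|M_T\|_p\le (p^*-1)\,\gamma\,\|X_T-X_0\|_p,\qquad 1<p<\infty ,
\end{equation}
and that the constant is optimal. Theorem \ref{thm:main} adds a drift and a Lipschitz generator. Inequality \eqref{eq:intro} would follow from Burkholder's theorem \cite{Bu84,Bu91} if $|Z|\le\gamma|\sigma|$. For a non-Markovian state, however, $M$ can move while $X$ stands still (Example \ref{eg:still}). Theorem \ref{thm:burk} shows that moment inequalities for $(X_T,M_T)$ cannot detect this. The proof has three ingredients.

\smallskip\noindent i) We compare $Y$ with the value $y(s,x)$ of the deterministic Dynkin game in which the state is frozen at $x$. Where $Y_s=y(s,X_s)$, a blow-up argument gives $|Z|\le\gamma|\sigma|$.

\smallskip\noindent ii) Suppose that $Y$ exceeds the frozen value by $\delta>0$ at a time $\alpha$. As long as $Y_s-y(s,X_\alpha)>\gamma|X_s-X_\alpha|$, reflection can only increase the left-hand side. Yet this inequality fails at $T$. So the martingale alone must close the gap: at some stopping time $\beta$ we have $M_\beta-M_\alpha=\gamma|X_\beta-X_\alpha|-\delta$. The reflecting processes do not appear in this identity.

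\smallskip\noindent iii) Burkholder's special functions satisfy Jensen's inequality for every law carried by a $1$-Lipschitz graph.

\smallskip
The paper is laid out as follows. Section \ref{sec:intro} ends with notation and two lemmas. Section \ref{sec:main} contains the main results and the examples. Section \ref{sec:app} applies them to obstacles that touch and to the dependence of $Z$ on the controls. Section \ref{sec:frozen} develops ingredients i) and ii). All proofs are collected in Section \ref{sec:proofs}.

\subsection{Notation and Preliminaries}

Fix $T\in(0,\infty)$ and $p\in(1,\infty)$. Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_s)$. Stopping times take values in $[0,T]$, and $\inf\emptyset=\infty$. Matrices carry the Hilbert--Schmidt norm. We write $\Hp$ for the progressively measurable processes with $\|Z\|_{\Hp}=\|(\int_0^T|Z_s|^2ds)^{1/2}\|_p<\infty$, and $C_p$ for constants depending only on $p$.

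Besides the Burkholder--Davis--Gundy (BDG) inequalities, we use the dual and the vector-valued forms of Doob's inequality (see \cite[Chapter 3]{HNVW}). For random variables $\eta_n\ge0$ and increasing stopping times $\alpha_n$,
\begin{align}
\Big\|\sum_n E[\eta_n|\cF_{\alpha_n}]\Big\|_p&\le p\,\Big\|\sum_n\eta_n\Big\|_p,\label{eq:dual}\\
\Big\|\Big(\sum_n\sup_s E[\eta_n|\cF_s]^2\Big)^{1/2}\Big\|_p&\le C_p\Big\|\Big(\sum_n\eta_n^2\Big)^{1/2}\Big\|_p .\label{eq:vec}
\end{align}

\begin{deff}
A vector $(a,c)\in\R^k\times\R$ is \emph{subordinate} if $|c|\le|a|$. A \emph{Burkholder function} is a continuous $U:\R^k\times\R\to\R$ that is concave on every line with subordinate direction and satisfies $|U(x,m)|\le C(1+|x|^p+|m|^p)$ for some $C$. A \emph{subordinate tree} is a finite martingale $(\mathsf x_j,\mathsf m_j)_{j\le n}$ with a deterministic starting point, whose increments are subordinate and take at most two values given the past.
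\end{deff}

We quote two results of Burkholder \cite{Bu84,Bu91}.

\smallskip\noindent{\bf (B1)} $U_p(x,m)=p(1-1/p^*)^{p-1}\big(|m|-(p^*-1)|x|\big)(|x|+|m|)^{p-1}$ is a Burkholder function, and $U_p(x,m)\ge|m|^p-(p^*-1)^p|x|^p$.

\smallskip\noindent{\bf (B2)} For every $c<p^*-1$, some subordinate tree with $k=1$, started at the origin, has $\|\mathsf m_n\|_p>c\|\mathsf x_n\|_p$.

\begin{lemm}\label{lem:graph}
Let $U$ be a Burkholder function, $g:\R^k\to\R$ a $1$-Lipschitz function and $\eta\in L^p$ an $\R^k$-valued random variable. Then $E\,U(\eta,g(\eta))\le U(E\eta,Eg(\eta))$.
\end{lemm}

\subsection{Doubly Reflected Backward Stochastic Differential Equations}

The following assumptions are in force throughout. Here $\gamma>0$ and $\kappa\ge0$.

\smallskip\noindent{\bf (A1)} $X$ is the $\R^k$-valued process \eqref{eq:X}, with $b$ progressively measurable, $\int_0^T|b_s|ds\in L^p$ and $\sigma\in\Hp$.

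\smallskip\noindent{\bf (A2)} $\ul l\le\ol l$ are continuous on $[0,T]\times\R^k$, and $\ul l(T,\cdot)\le h\le\ol l(T,\cdot)$. All three functions are $\gamma$-Lipschitz in $x$. The terminal value $\xi$ is $\cF_T$-measurable, and $\ul L_T\le\xi\le\ol L_T$.

\smallskip\noindent{\bf (A3)} $f(s,\omega,y,z)$ is progressively measurable, $\int_0^T|f(s,0,0)|ds\in L^p$, and $|f(s,y,z)-f(s,y',z')|\le\kappa(|y-y'|+|z-z'|)$.

\begin{deff}\label{def:sol}
Let $Y$ be continuous and adapted, and let $Z$ be progressively measurable with $\int_0^T|Z_s|^2ds<\infty$ a.s. Write $F_s=f(s,Y_s,Z_s)$ and $M_s=\int_0^sZ_r\,dB_r$.

\noindent(1) $(Y,Z)$ is a \emph{solution} if \eqref{eq:D} holds for some continuous adapted nondecreasing processes $\ul K,\ol K$ starting at $0$.

\noindent(2) $(Y,Z)$ is a \emph{generalized solution} if $Y_T=\xi$, $\ul L\le Y\le\ol L$ and, almost surely, $K_s=Y_0-Y_s-\int_0^sF_r\,dr+M_s$ is nonincreasing on every interval where $Y>\ul L$ and nondecreasing on every interval where $Y<\ol L$.
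\end{deff}

No moment of $Z$, $\ul K$ or $\ol K$ is assumed. A solution is a generalized solution, with $K=\ul K-\ol K$. If $\ul l<\ol l$, a solution exists and is unique \cite{HH,EHW}.

The next estimate is of a known type; see \cite{DQS} for $p=2$ under Mokobodzki's condition.

\begin{lemm}\label{lem:Y}
Let $(Y,Z)$ and $(Y',Z')$ be generalized solutions for two sets of data, and put
\[
\Theta=|\xi-\xi'|\vee\sup_s|\ul L_s-\ul L'_s|\vee\sup_s|\ol L_s-\ol L{}'_s|+\int_0^T\sup_{y,z}|f-f'|(s,y,z)\,ds .
\]
Then $\|\sup_s|Y_s-Y'_s|\|_p\le C(p,\kappa,T)\|\Theta\|_p$ and $\sup_s|Y_s-Y'_s|\le e^{\kappa T}\|\Theta\|_\infty$.
\end{lemm}

\section{Integrability of the Martingale Part}\label{sec:main}

\subsection{The A Priori Estimate}

Let $l_*=\sup_s|\ul l(s,X_0)|\vee|\ol l(s,X_0)|$ and
\[
\Xi=l_*+\gamma\sup_s|X_s-X_0|+\gamma\Big(\int_0^T|\sigma_s|^2ds\Big)^{1/2}+\int_0^T\big(\gamma|b_s|+|f(s,0,0)|\big)ds\in L^p .
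\]

\begin{thm}\label{thm:main}
Under {\rm(A1)--(A3)}, every solution has $Z\in\Hp$. There is a constant $C=C(p,\kappa,T)$ such that, for every stopping time $\tau$,
\begin{equation}\label{eq:apriori}
\|\one_{(\tau,T]}Z\|_{\Hp}\le C\,\|\one_{\{\tau<T\}}\Xi\|_p .
\end{equation}
Moreover,
\begin{equation}\label{eq:sharp}
\|M_T\|_p\le(p^*-1)\gamma\|N_T\|_p+(p+1)\Big\|\,|\xi-h(X_T)|+\int_0^T(\gamma|b_s|+|F_s|)\,ds\Big\|_p .
\end{equation}
\end{thm}

\begin{rem}
The payoff equation of \cite{BY11} satisfies (A1)--(A3) with $p$ equal to the exponent $q\in(1,2]$ of that paper. (For $q<2$ its obstacles are $2/q$-H\"older, hence constant in $x$.) In the notation of \cite{BY11}, \eqref{eq:apriori} and the usual estimate for the state give, for all admissible controls $\mu,\nu$,
\[
E_t\Big[\Big(\int_t^T|Z^{t,x,\mu,\nu}_s|^2ds\Big)^{q/2}\Big]\le c_0\Big(1+|x|^2+E_t\int_t^T\big([\mu_s]_{\mathbb U}^2+[\nu_s]_{\mathbb V}^2\big)ds\Big).
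\]
\end{rem}

\subsection{Burkholder's Inequalities}

By a \emph{martingale game} we mean a solution for data with $X_0=0$, $b=0$, $f=0$, $\gamma=1$ and $\xi=h(X_T)$.

\begin{thm}\label{thm:burk}
{\rm(1)} $E\,U(X_T,M_T)\le U(0,0)$ for every martingale game and every Burkholder function $U$.

\noindent{\rm(2)} The terminal law of any subordinate tree started at the origin is the law of $(X_T,M_T)$ in a martingale game with smooth obstacles and $\ol l=\ul l+1$.

\noindent{\rm(3)} Let $V:\R^k\times\R\to\R$ be a Borel function with $V(x,m)\ge-C(1+|x|^p+|m|^p)$ for some $C$. Then
\[
\sup_{\text{\rm martingale games}}E\,V(X_T,M_T)=\sup_{\text{\rm subordinate trees from }(0,0)}E\,V(\mathsf x_n,\mathsf m_n).
\]
\end{thm}

By part (2) and (B2), the constant $p^*-1$ in \eqref{eq:intro} and \eqref{eq:sharp} is optimal. We make no such claim for $p+1$. Part (3) transfers the other inequalities of \cite{Bu84,Bu91} for terminal values. For example, the weak-type inequality becomes $\lambda P(|M_T|\ge\lambda)\le2E|X_T|$.

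\subsection{Path-Dependent Obstacles}

In the \emph{path-dependent case}, the space $\R^k$ in (A2) is replaced by $C([0,T];\R^k)$ with the supremum norm. The functions $\ul l,\ol l,h$ are then evaluated at the stopped path $X_{\cdot\wedge s}$ instead of $X_s$.

\begin{thm}\label{thm:path}
In the path-dependent case, Theorem \ref{thm:main} holds with $p^*-1$ replaced by a constant $C_p$. The best constant for $p=2$ is $2$.
\end{thm}

\subsection{Examples}

In both examples $k=d=1$, $X_0=0$, $b=0$, $f=0$ and $\xi=h(X_T)$. The first shows an effect that is familiar from hedging under non-Markovian volatility \cite{EJS}.

\begin{eg}\label{eg:still}
Let $T=2$, $\sigma_s=\one_{\{s>1,\,B_1>0\}}$, $h(x)=|x|$, $\ul l=h-1$ and $\ol l=h+1$. Then $Y_s=E[|X_2|\,|\cF_s]$ never meets the obstacles. For $s<1$ it equals $\sqrt{2/\pi}\,P(B_1>0|\cF_s)$, so $Z_s\ne0=\sigma_s$. Thus $M$ is not differentially subordinate to $X$, and \eqref{eq:intro} fails at intermediate times.
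\end{eg}

\begin{eg}\label{eg:zig}
Let $X=B$. For $j\in\mathbb Z$ choose $c_j\ge1$ and $n_j\in\mathbb N$, and cut $[j,j+1]$ into $n_j$ equal intervals. Let $A$ be the set of all their endpoints and $A'$ the set of their midpoints. Put
\[
h=c_j\operatorname{dist}(\cdot,A)\ \text{ on }[j,j+1],\qquad \ul l=h-\operatorname{dist}(\cdot,A'),\qquad \ol l=h+\operatorname{dist}(\cdot,A).
\]
Then $\ul l<\ol l$. By the It\^o--Tanaka formula, the solution is $Y=h(B)$, $Z=h'(B)$. If $\ell^a$ denotes the local time of $B$ at $a$, then $\ul K_T\ge\sum_{a\in A'}\ell^a_T$ and $\ol K_T\ge\sum_{a\in A}\ell^a_T$.

(1) Take $c_j=1$ and $n_j\min_{a\in[j,j+1]}E\ell_T^a\ge1$. The obstacles are bounded and Lipschitz, but $E\ul K_T=E\ol K_T=\infty$.

(2) Take $c_j\,E(\int_0^T\one_{[j,j+1]}(B_s)ds)^{1/2}\ge|j|$ and $n_j\ge e^{c_j}$. For $\lambda\in(0,1)$, the $\lambda$-H\"older constant of $h$ on $[j,j+1]$ is at most $c_jn_j^{\lambda-1}$, and $h$ vanishes on $\mathbb Z$. So the obstacles are bounded and H\"older of every order $\lambda<1$, but $E(\int_0^T|Z_s|^2ds)^{1/2}=\infty$.
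\end{eg}

\section{Touching Obstacles and Continuous Dependence}\label{sec:app}

The results of this section also hold in the path-dependent case. Since \eqref{eq:apriori} does not involve the gap between the obstacles, we can let the gap close. The existence of $Y$ in a local sense is known for much more general obstacles \cite{Kl,KR24}. What the next theorem adds is one integrand in $\Hp$ on all of $[0,T]$.

\begin{thm}\label{thm:touch}
Under {\rm(A1)--(A3)}, with no separation of the obstacles, there is a generalized solution with $Z\in\Hp$ that satisfies \eqref{eq:apriori}. The process $Y$ is unique, and $Z$ is unique $ds\otimes P$-a.e.\ on $\{\ul L<\ol L\}$.
\end{thm}

\begin{prop}\label{prop:cont}
Fix $\ul l<\ol l$, $h$ and $\kappa$. Let $(Y^n,Z^n)$ and $(Y,Z)$ be the solutions for the data $(X^n,f^n,h(X^n_T))$ and $(X,f,h(X_T))$. Suppose that
\[
|X^n_0-X_0|+\|\sigma^n-\sigma\|_{\Hp}+\Big\|\int_0^T\big(|b^n_s-b_s|+\sup_{y,z}|f^n-f|(s,y,z)\big)ds\Big\|_p\to0 .
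\]
Then $\|\sup_s|Y^n_s-Y_s|\|_p+\|Z^n-Z\|_{\Hp}\to0$.
\end{prop}

In the game of \cite{BY11} with $q=2$ and coefficients that are also Lipschitz in $(u,v)$, the process $Z^{t,x,\mu,\nu}\in\mathbb H^2$ therefore depends continuously on $x$ and on the controls, the latter in the $L^2$ distance.

\section{Frozen Games}\label{sec:frozen}

In this section $\gamma=1$ and $(Y,Z)$ is a solution. To treat both cases together, write $\bX_s=X_s$ in the state-dependent case and $\bX_s=X_{\cdot\wedge s}$ in the path-dependent case, and define $\bN$ likewise. In the second case, $|\bX_s-\bX_\alpha|=\sup_{r\in[\alpha,s]}|X_r-X_\alpha|$ for $\alpha\le s$.

For a point or path $x$, set
\begin{equation}\label{eq:y}
y(t,x)=\max\Big\{h(x)\wedge\min_{s\in[t,T]}\ol l(s,x),\ \max_{r\in[t,T]}\Big(\ul l(r,x)\wedge\min_{s\in[t,r]}\ol l(s,x)\Big)\Big\}.
\end{equation}
This is the explicit formula of \cite{KLRS,BKR} for the two-sided Skorokhod map, read backward in time.

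\begin{lemm}\label{lem:y}
The function $y$ is continuous and $1$-Lipschitz in $x$, with $\ul l\le y\le\ol l$ and $y(T,\cdot)=h$. For each $x$, the function $y(\cdot,x)$ is nonincreasing on intervals where $y<\ol l$ and nondecreasing on intervals where $y>\ul l$.
\end{lemm}

Define the continuous adapted process $\delta_s=Y_s-y(s,\bX_s)$. The next lemma is pathwise.

\begin{lemm}\label{lem:cone}
Let $0\le\alpha<\rho\le T$ and $\delta_\alpha\neq0$. Put $e=\operatorname{sgn}\delta_\alpha$ and
\begin{equation}\label{eq:beta}
S_s=|\delta_\alpha|+e\Big(M_s-M_\alpha-\int_\alpha^sF_r\,dr\Big),\qquad
\beta=\inf\{s\ge\alpha:S_s\le|\bX_s-\bX_\alpha|\}\wedge\rho .
\end{equation}
Then $0\le S_\beta-|\bX_\beta-\bX_\alpha|\le\one_{\{\beta=\rho\}}|\delta_\rho|$.
\end{lemm}

\begin{lemm}\label{lem:zero}
For $ds\otimes P$-a.e.\ point of $\{\delta=0\}$, we have $|Z_s\cdot v|\le|\sigma_sv|$ for all $v\in\R^d$.
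\end{lemm}

These two lemmas combine into the following approximation, on which Section \ref{sec:main} rests.

\begin{prop}\label{prop:key}
Let $\rho_0\le\rho$ be stopping times with $\one_{(\rho_0,\rho]}Z\in\Hp$, and put
\[
\Lambda=\int_{\rho_0}^\rho(|b_s|+|F_s|)\,ds+\one_{\{\rho_0<\rho\}}|\delta_\rho| .
\]
For every $\varepsilon>0$ there is $\zeta\in L^p$ with $\|M_\rho-M_{\rho_0}-\zeta\|_p\le(p+1)\|\Lambda\|_p+\varepsilon$ and with the following property.

\noindent{\rm(1)} In the state-dependent case, $E\,U(N_\rho-N_{\rho_0},\zeta)\le U(0,0)$ for every Burkholder function $U$.

\noindent{\rm(2)} In the path-dependent case, $\|\zeta\|_p\le C_p\|N_\rho-N_{\rho_0}\|_p$, with $C_2=2$.
\end{prop}

\section{Proofs}\label{sec:proofs}

The proofs in Subsection \ref{sub:4} use nothing from Sections \ref{sec:main} and \ref{sec:app}.

\subsection{Proofs of Sections \ref{sec:intro} \& \ref{sec:main}}

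\pf{Lemma \ref{lem:graph}}
After a translation we may assume $E\eta=0$ and $Eg(\eta)=0$. The function $U(\cdot,0)$ is concave. Let $a$ be a supergradient at $0$, and put $G(x,m)=U(x,m)-U(0,0)-a\cdot x$. Then $G(\cdot,0)\le0$, which settles the case $g(\eta)=0$ a.s.

Otherwise $g$ takes both signs. Let $g(x)>0>g(x')$. The segment from $(x,g(x))$ to $(x',g(x'))$ has subordinate direction and crosses $\{m=0\}$. Concavity on this segment gives
\[
\frac{G(x,g(x))}{g(x)}\le\frac{G(x',g(x'))}{g(x')} .
\]
Choose a real $c$ between the supremum of the left side and the infimum of the right side. Then $G(x,g(x))\le c\,g(x)$ for all $x$. Put $x=\eta$ and take expectations. \qed

\pf{Lemma \ref{lem:Y}}
Write $F-F'=a(Y-Y')+c\cdot(Z-Z')+g$, with progressively measurable $|a|,|c|\le\kappa$ and $|g|\le\sup_{y,z}|f-f'|$. Let $Q$ be the equivalent measure under which $B-\int c\,dr$ is a Brownian motion. Fix $s$, and let
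\[
\tau=\inf\{r\ge s:Y_r=\ul L_r\text{ or }Y'_r=\ol L{}'_r\}\wedge T,\qquad \Gamma_r=\exp\int_s^ra_u\,du .
\]
On $[s,\tau]$ the process $K-K'$ is nonincreasing. Hence $\Gamma(Y-Y')+\int_s^\cdot\Gamma g\,dr$ is a local $Q$-submartingale there. It is dominated by a variable in $L^p(P)\subset L^1(Q)$, since we may assume $\Theta\in L^p$.

At time $\tau$, the difference $Y-Y'$ is at most $\ul L-\ul L'$, $\ol L-\ol L{}'$ or $\xi-\xi'$. Exchanging the two solutions, we get $|Y_s-Y'_s|\le e^{\kappa T}E^Q[\Theta|\cF_s]$. This gives the second claim. For $1<p_0<p$, H\"older's inequality bounds the right side by $C\,E[\Theta^{p_0}|\cF_s]^{1/p_0}$, and Doob's inequality gives the first claim. \qed

\pf{Theorem \ref{thm:main}}
Replacing $X$ by $\gamma X$ and rescaling $\ul l,\ol l,h$, we may assume $\gamma=1$. By (B1), the variable $\zeta$ of Proposition \ref{prop:key} satisfies $\|\zeta\|_p\le(p^*-1)\|N_\rho-N_{\rho_0}\|_p$. Letting $\varepsilon\to0$ gives
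\begin{equation}\label{eq:loc}
\|M_\rho-M_{\rho_0}\|_p\le(p^*-1)\|N_\rho-N_{\rho_0}\|_p+(p+1)\|\Lambda\|_p
\quad\text{whenever }\one_{(\rho_0,\rho]}Z\in\Hp .
\end{equation}

Let $\tau_j=\inf\{s:\int_0^s|Z_r|^2dr\ge j\}\wedge T$. For $t<t'$ take $\rho_0=(\tau\vee t)\wedge\tau_j$ and $\rho=(\tau\vee t')\wedge\tau_j$. Then $z=\|\one_{(\rho_0,\rho]}Z\|_{\Hp}$ is finite. Both $Y_s$ and $y(s,\bX_s)$ lie between the obstacles, so they are bounded in absolute value by $\Xi$. Therefore
\[
\Lambda\le(3+\kappa T)\one_{\{\tau<T\}}\Xi+\kappa\sqrt{t'-t}\,\Big(\int_{\rho_0}^\rho|Z_s|^2ds\Big)^{1/2}.
\]
By \eqref{eq:loc} and BDG,
\[
z\le C_p\big((1+\kappa T)\|\one_{\{\tau<T\}}\Xi\|_p+\kappa\sqrt{t'-t}\;z\big).
\]
If $C_p\kappa\sqrt{t'-t}\le1/2$, the last term can be absorbed. Letting $j\to\infty$ and summing over a partition of $[0,T]$ proves \eqref{eq:apriori}. Now \eqref{eq:loc} applies with $\rho_0=0$ and $\rho=T$. Since $\delta_T=\xi-h(\bX_T)$, it is \eqref{eq:sharp}. \qed

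\pf{Theorem \ref{thm:burk}}
(1) By Theorem \ref{thm:main}, Proposition \ref{prop:key} applies with $\rho_0=0$ and $\rho=T$, and here $\Lambda=0$. So $M_T$ is an $L^p$ limit of variables $\zeta$ with $E\,U(X_T,\zeta)\le U(0,0)$. The continuity and growth of $U$ allow us to pass to the limit.

(2) We give each node of the tree its own time slot. Number the nonterminal nodes $1,\dots,J$, parents before children. The two possible increments at node $j$ are multiples of one subordinate vector. Hence $\Delta\mathsf m=\theta_j\cdot\Delta\mathsf x$ at that node, for some $|\theta_j|\le1$. Choose disjoint nondegenerate closed intervals $I_1<\dots<I_J$ in $[0,T]$, and a smooth map $\theta$ from $[0,T]$ to the closed unit ball with $\theta=\theta_j$ on $I_j$.

If node $j$ is visited, let the increment of $B$ over $I_j$ select the branch with the prescribed probabilities. Then $X_s=E[\mathsf x_n|\cF_s]$ is a bounded martingale that is constant between the slots, and $\int_0^T\theta\cdot dX=\mathsf m_n$. Take a constant $c\ge\sup|\theta'||X|$ and put
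\[
\ul l(s,x)=\theta(s)\cdot x-cs,\qquad\ol l=\ul l+1,\qquad h=\ul l(T,\cdot).
\]
By It\^o's formula, \eqref{eq:D} holds with $Y=\ul L$, $M=\int\theta\cdot dX$, $\ul K=\int(c-\theta'\cdot X)\,ds$ and $\ol K=0$.

(3) This step is Burkholder's method. For $w\in\R^{k+1}$, let $U(w)$ be the supremum of $E\,V(\mathsf x_n,\mathsf m_n)$ over subordinate trees started at $w$. By (2), the left side is at least $U(0)$, so we may assume $U(0)<\infty$. Clearly $U\ge V$. Concatenating trees shows that $U$ is concave, with values in $(-\infty,\infty]$, on lines with subordinate direction. In particular,
\[
U(w+v)\le2U(w)-V(w-v)\qquad\text{for subordinate }v .
\]
For a unit vector $u$, the point $(x,m)$ is the sum of the subordinate vectors $(x-mu,0)$ and $(mu,m)$. Two applications of the last inequality give $|U(x,m)|\le C'(1+|x|^p+|m|^p)$. A finite function that is separately concave in some basis is continuous. So $U$ is a Burkholder function, and (1) gives $E\,V(X_T,M_T)\le U(0)$. \qed

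\pf{Theorem \ref{thm:path}}
Part (2) of Proposition \ref{prop:key} gives \eqref{eq:loc} with $C_p$ in place of $p^*-1$. The rest of the proof of Theorem \ref{thm:main} is unchanged.

To see that $2$ is optimal, fix $\varepsilon\in(0,1)$. Doob's $L^2$ inequality is sharp, so some finite martingale with finitely many values has $E\max_j\mathsf x_j^2\ge(4-\varepsilon)E\mathsf x_n^2>0$. Multiply it by an independent symmetric variable that has absolute value $1$ with probability $\varepsilon$ and vanishes otherwise. Realize the product in the Brownian filtration and interpolate by conditional expectations.

We obtain a martingale $X$ with $X_0=0$, bounded by some $c>0$, such that $X^*=\sup_s|X_s|$ satisfies $E(X^*)^2\ge(4-\varepsilon)EX_T^2$. If the event of probability $\varepsilon$ is revealed first, we also have $P(X^*>0)\le\varepsilon$. Let $h$ be the supremum norm, $\ul l=h-c$ and $\ol l=h+c$. Then $Y_s=E[X^*|\cF_s]$ is the solution, and $EM_T^2=\operatorname{Var}X^*\ge(1-\varepsilon)(4-\varepsilon)EX_T^2$. \qed

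\subsection{Proofs of Section \ref{sec:app}}

Given continuous adapted processes $\ul L\le Y\le\ol L$, let $\mathcal I$ be the countable family of stochastic intervals $[t,\tau]$, where $t\in[0,T)$ is rational, $j\in\mathbb N$, and
\[
\tau=\inf\{s\ge t:Y_s-\ul L_s\le1/j\}\wedge T\qquad\text{or}\qquad\tau=\inf\{s\ge t:\ol L_s-Y_s\le1/j\}\wedge T .
\]
On each path, their interiors relative to $[0,T]$ cover $\{s:\ul L_s<\ol L_s\}$.

\begin{lemm}\label{lem:Z}
Let $(Y^n,Z^n)$ be solutions such that $(Y^n,\ul L^n,\ol L{}^n)\to(Y,\ul L,\ol L)$ uniformly in probability. Suppose that $\int_0^T(|Z^n_s|^2+|F^n_s|)ds$ is bounded in probability. Then, for each $I\in\mathcal I$, $\int_I|Z^n_s-Z^m_s|^2ds\to0$ in probability as $n,m\to\infty$.
\end{lemm}

\noindent{\bf Proof:}
By symmetry, let $I=[t,\tau]$ be of the first kind. With probability tending to one, $Y^n>\ul L^n$ on $[t,\tau)$. On this event $\ul K^n$ is constant on $I$, and the equation gives
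\[
\ol K{}^n_\tau-\ol K{}^n_t\le2\sup_s|Y^n_s|+2\sup_s|M^n_s|+\int_0^T|F^n_s|ds .
\]
So the variation of $Y^n-M^n$ on $I$ is bounded in probability. For $D=Y^n-Y^m$, It\^o's formula gives
\[
\int_I|Z^n_s-Z^m_s|^2ds=D_\tau^2-D_t^2-2\int_ID\,dD .
\]
Since $\sup|D|\to0$ in probability, the finite variation part of the last integral tends to $0$. So does its martingale part, whose quadratic variation is at most $\sup D^2\int_0^T|Z^n_s-Z^m_s|^2ds$. \qed

\pf{Theorem \ref{thm:touch}}
Uniqueness of $Y$ follows from Lemma \ref{lem:Y}. On each $I\in\mathcal I$, the difference of two martingale parts then has finite variation and is therefore constant. This gives uniqueness of $Z$ on $G=\{\ul L<\ol L\}$.

For existence, let $(Y^n,Z^n)$ be the solution with obstacles $\ul l-1/n$ and $\ol l+1/n$. By Lemma \ref{lem:Y}, $Y^n$ converges uniformly in $(s,\omega)$ to a continuous $Y$ with $\ul L\le Y\le\ol L$ and $Y_T=\xi$. Each $Z^n$ satisfies \eqref{eq:apriori} with $\Xi+1/n$ in place of $\Xi$. In particular, the sequence is bounded in $L^{p\wedge2}(ds\otimes P)$. By Lemma \ref{lem:Z}, $\one_GZ^n$ converges in measure, hence in $L^1(ds\otimes P)$.

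As $\Hp$ is reflexive, there are convex combinations $\widetilde Z^n$ of $Z^n,Z^{n+1},\dots$ that converge in $\Hp$ to some $Z$. This $Z$ satisfies \eqref{eq:apriori}. Also $\one_GZ^n\to\one_GZ$ in $L^1$, so $\one_GF^n\to\one_Gf(\cdot,Y,Z)$ in $L^1$.

Let $\widetilde K^n$ be the same convex combinations of the processes $K^n$. Along a subsequence, almost surely, the increments of $\widetilde K^n$ over every compact interval in $G$ converge to those of the process $K$ of Definition \ref{def:sol}. A compact interval on which $Y>\ul L$ lies in $G$, and $K^n$ is nonincreasing on it for all large $n$. Hence so is $K$. The upper obstacle is treated in the same way. \qed

\pf{Proposition \ref{prop:cont}}
The convergence of $Y^n$ is Lemma \ref{lem:Y}. We have $\Xi^n\to\Xi$ in $L^p$, so $(Z^n)$ is bounded in $\Hp$. Apply Lemma \ref{lem:Z} to the sequence interlaced with $(Y,Z)$. Since $\ul l<\ol l$, compactness shows that on each path finitely many intervals of $\mathcal I$ cover $[0,T]$. Thus $\int_0^T|Z^n_s-Z_s|^2ds\to0$ in probability.

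Let $\tau_n=\inf\{s:\int_0^s|Z^n_r-Z_r|^2dr\ge1\}\wedge T$, so that $P(\tau_n<T)\to0$. By bounded convergence, $\one_{[0,\tau_n]}(Z^n-Z)\to0$ in $\Hp$. By \eqref{eq:apriori},
\[
\|\one_{(\tau_n,T]}(Z^n-Z)\|_{\Hp}\le2C\|\one_{\{\tau_n<T\}}(\Xi^n+\Xi)\|_p\to0 .
\]
\qed

\subsection{Proofs of Section \ref{sec:frozen}}\label{sub:4}

\pf{Lemma \ref{lem:y}}
The Lipschitz property, the bounds and the terminal value can be read off from \eqref{eq:y}. Fix $x$ and drop it from the notation. For $t<t'$, splitting the extrema in \eqref{eq:y} at $t'$ gives
\[
y(t')\wedge\min_{[t,t']}\ol l\ \le\ y(t)\ \le\ y(t')\vee\max_{[t,t']}\ul l .
\]
As $\ul l(t')\le y(t')\le\ol l(t')$, this proves continuity. Near a time at which $y<\ol l$, the left inequality reads $y(t')\le y(t)$. Near a time at which $y>\ul l$, the right one reads $y(t)\le y(t')$. \qed

\pf{Lemma \ref{lem:cone}}
Put $d_s=|\bX_s-\bX_\alpha|$. By continuity $S_\beta\ge d_\beta$, with equality if $\beta<\rho$. So suppose $\beta=\rho$. We treat $e=1$; for $e=-1$ the two obstacles exchange roles. Let
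\[
H_s=Y_s-y(s,\bX_\alpha),\qquad\theta=\inf\{s\ge\alpha:H_s\le d_s\}\wedge\rho .
\]
For $s\in[\alpha,\theta)$, the Lipschitz property of the obstacles gives
\[
Y_s>\ul l(s,\bX_\alpha)+d_s\ge\ul L_s,\qquad y(s,\bX_\alpha)<\ol L_s-d_s\le\ol l(s,\bX_\alpha).
\]
Hence, on $[\alpha,\theta]$, the process $\ul K$ is constant and $y(\cdot,\bX_\alpha)$ is nonincreasing. On this interval,
\[
H_s-S_s=(\ol K_s-\ol K_\alpha)+y(\alpha,\bX_\alpha)-y(s,\bX_\alpha)\ge0 .
\]
If $\theta<\rho$, then $S_\theta\le H_\theta=d_\theta$, contradicting $\beta=\rho$. So $\theta=\rho$, and $S_\rho\le H_\rho\le|\delta_\rho|+d_\rho$. \qed

\pf{Lemma \ref{lem:zero}}
For $r>0$ and $s\le T-r$, let $W^{s,r}_u=r^{-1/2}(B_{s+ru}-B_s)$, $u\in[0,1]$. This is a Brownian motion independent of $\cF_s$. For any continuous semimartingale $H=A+\int\varphi\,dB$, with $A$ of finite variation,
\begin{equation}\label{eq:blow}
\sup_{u\le1}\big|r^{-1/2}(H_{s+ru}-H_s)-\varphi_sW^{s,r}_u\big|\to0\quad\text{in $ds\otimes P$-measure as }r\to0 .
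\end{equation}
Indeed, the $ds$-integral of the contribution of $A$ is at most $r^{1/2}$ times the total variation of $A$. For the martingale part we may assume, by stopping, that $\varphi\in\mathbb H^2$. Doob's inequality then bounds the squared $L^2(ds\otimes P)$ norm of its contribution by
\[
\frac4r\int_0^rE\int_0^{T-r}|\varphi_{s+v}-\varphi_s|^2ds\,dv ,
\]
which tends to $0$ by continuity of translations. For the same reason, $\one_{\{\delta_{s+r}=0\}}\to\one_{\{\delta_s=0\}}$ in measure.

The variable $c^r_s=r^{-1/2}\big(y(s+r,\bX_s)-y(s,\bX_s)\big)$ is $\cF_s$-measurable. On $\{\delta_s=\delta_{s+r}=0\}$, Lemma \ref{lem:y} gives
\[
\big|r^{-1/2}(Y_{s+r}-Y_s)-c^r_s\big|\le r^{-1/2}\sup_{u\le1}|X_{s+ru}-X_s| .
\]
Let $\psi(a)=1\wedge a^+$. Applying \eqref{eq:blow} to $Y$ and to $X$, we obtain
\[
E\int_0^{T-r}\one_{\{\delta_s=0\}}\,\psi\Big(|Z_s\cdot W^{s,r}_1-c^r_s|-\sup_{u\le1}|\sigma_sW^{s,r}_u|\Big)ds\to0 .
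\]
By symmetry, the same holds with $-W^{s,r}$ in place of $W^{s,r}$. Since $|a|\le|a-c|\vee|-a-c|$, the term $c^r_s$ can be removed. Hence, a.e.\ on $\{\delta=0\}$, the pair $(z,\varsigma)=(Z_s,\sigma_s)$ satisfies $|z\cdot w_1|\le\sup_{u\le1}|\varsigma w_u|$ for Wiener-almost every path $w$. Wiener measure has full support, so this holds for $w_u=uv$. \qed

\pf{Proposition \ref{prop:key}}

\smallskip\noindent{\bf a)} Fix $\lambda>0$ and put $\beta_0=\rho_0$. For $n\ge1$ let
\[
\alpha_n=\inf\{s\ge\beta_{n-1}:|\delta_s|\ge\lambda\}\wedge\rho,\qquad e_n=\operatorname{sgn}\delta_{\alpha_n},
\]
and define $\beta_n$ by \eqref{eq:beta} with $\alpha=\alpha_n$; thus $\beta_n=\rho$ if $\alpha_n=\rho$. If $\beta_n<\rho$, the oscillations of $X$ and of $M-\int F\,ds$ on $[\alpha_n,\beta_n]$ add up to at least $\lambda$. By uniform continuity of the paths, almost surely $\beta_n=\rho$ for all large $n$.

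Write $\nu_n=|\bN_{\beta_n}-\bN_{\alpha_n}|$. By Lemma \ref{lem:cone}, on $\{\alpha_n<\rho\}$,
\[
M_{\beta_n}-M_{\alpha_n}=e_n\nu_n-\delta_{\alpha_n}+R_n,\qquad
|R_n|\le\int_{\alpha_n}^{\beta_n}(|b_s|+|F_s|)ds+\one_{\{\beta_n=\rho\}}|\delta_\rho| .
\]
Set $R_n=0$ on $\{\alpha_n=\rho\}$. At most one $n$ has $\alpha_n<\rho=\beta_n$, so $\sum_n|R_n|\le\Lambda$. Since $M_{\beta_n}-M_{\alpha_n}$ has conditional mean zero given $\cF_{\alpha_n}$,
\begin{equation}\label{eq:inc}
M_{\beta_n}-M_{\alpha_n}=D_n+R_n-E[R_n|\cF_{\alpha_n}],\qquad D_n=e_n\big(\nu_n-E[\nu_n|\cF_{\alpha_n}]\big).
\end{equation}

\smallskip\noindent{\bf b)} For $m\in\mathbb N$ define
\[
\zeta=\sum_{n=1}^m(J_n+D_n),\qquad J_n=\int_{\beta_{n-1}}^{\alpha_n}\one_{\{\delta_s=0\}}Z_s\,dB_s .
\]
By \eqref{eq:inc},
\[
M_\rho-M_{\rho_0}-\zeta=\sum_{n=1}^m\big(R_n-E[R_n|\cF_{\alpha_n}]\big)+\sum_{n=1}^m\int_{\beta_{n-1}}^{\alpha_n}\one_{\{\delta_s\ne0\}}Z_s\,dB_s+(M_\rho-M_{\beta_m}).
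\]
By \eqref{eq:dual}, the first term has $L^p$ norm at most $(p+1)\|\Lambda\|_p$. Since $|\delta|<\lambda$ on $[\beta_{n-1},\alpha_n)$, the second has norm at most $C_p\|\one_{(\rho_0,\rho]}\one_{\{0<|\delta|<\lambda\}}Z\|_{\Hp}$. This is below $\varepsilon/2$ for small $\lambda$. With $\lambda$ fixed, the third term has norm below $\varepsilon/2$ for large $m$. This proves the approximation.

\smallskip\noindent{\bf c)} Consider the state-dependent case. By mollification we may assume that $U$ is smooth. The pair $(N_\rho-N_{\rho_0},\zeta)$ is the sum of the successive increments
\[
(N_{\alpha_n}-N_{\beta_{n-1}},J_n),\quad(N_{\beta_n}-N_{\alpha_n},D_n)\quad(n=1,\dots,m),\qquad\text{and finally }(N_\rho-N_{\beta_m},0).
\]
We check that none of them increases the expectation of $U$ at the partial sum.

On $[\beta_{n-1},\alpha_n]$, apply It\^o's formula. The drift is half the sum of the second derivatives of $U$ in the directions $(\sigma_sv_i,\one_{\{\delta_s=0\}}Z_s\cdot v_i)$, where $(v_i)$ is the standard basis of $\R^d$. These directions are subordinate by Lemma \ref{lem:zero}. So we obtain a local supermartingale, and the growth of $U$ makes it a supermartingale.

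Given $\cF_{\alpha_n}$, the increment $(N_{\beta_n}-N_{\alpha_n},D_n)$ is centered and lies on the graph of the $1$-Lipschitz function $a\mapsto e_n(|a|-E[\nu_n|\cF_{\alpha_n}])$. Lemma \ref{lem:graph} applies to its regular conditional law, translated by the current partial sum. The same lemma, with a constant function, handles the last increment. This proves (1).

\smallskip\noindent{\bf d)} Consider the path-dependent case. By Lemma \ref{lem:zero} and BDG, $\|\sum_nJ_n\|_p\le C_p\|N_\rho-N_{\rho_0}\|_p$. The $D_n$ are martingale differences, and $\nu_n\le\sup_sE[\,|N_{\beta_n}-N_{\alpha_n}|\,|\cF_s]$. The square function inequality and two applications of \eqref{eq:vec} give
\[
\Big\|\sum_nD_n\Big\|_p\le C_p\Big\|\Big(\sum_n\nu_n^2\Big)^{1/2}\Big\|_p\le C_p\Big\|\Big(\sum_n|N_{\beta_n}-N_{\alpha_n}|^2\Big)^{1/2}\Big\|_p\le C_p\|N_\rho-N_{\rho_0}\|_p .
\]
For $p=2$ the terms of $\zeta$ are orthogonal. We have $EJ_n^2\le E|N_{\alpha_n}-N_{\beta_{n-1}}|^2$ and $ED_n^2\le E\nu_n^2\le4E|N_{\beta_n}-N_{\alpha_n}|^2$. Hence $\|\zeta\|_2\le2\|N_\rho-N_{\rho_0}\|_2$. \qed

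\begin{thebibliography}{99}

\bibitem{BY11} {\sc E.~Bayraktar and S.~Yao}, {\em On zero-sum stochastic differential games}, arXiv:1112.5744 (2011).

\bibitem{BY15} {\sc E.~Bayraktar and S.~Yao}, {\em Doubly reflected BSDEs with integrable parameters and related Dynkin games}, Stochastic Process. Appl., 125 (2015), pp.~4489--4542.

\bibitem{BKR} {\sc K.~Burdzy, W.~Kang, and K.~Ramanan}, {\em The Skorokhod problem in a time-dependent interval}, Stochastic Process. Appl., 119 (2009), pp.~428--452.

\bibitem{Bu84} {\sc D.~L. Burkholder}, {\em Boundary value problems and sharp inequalities for martingale transforms}, Ann. Probab., 12 (1984), pp.~647--702.

\bibitem{Bu91} {\sc D.~L. Burkholder}, {\em Explorations in martingale theory and its applications}, in \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math. 1464, Springer, 1991, pp.~1--66.

\bibitem{CK} {\sc J.~Cvitani\'c and I.~Karatzas}, {\em Backward stochastic differential equations with reflection and Dynkin games}, Ann. Probab., 24 (1996), pp.~2024--2056.

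\bibitem{DQS} {\sc R.~Dumitrescu, M.-C. Quenez, and A.~Sulem}, {\em Generalized Dynkin games and doubly reflected BSDEs with jumps}, Electron. J. Probab., 21 (2016).

\bibitem{EHW} {\sc B.~El~Asri, S.~Hamad\`ene, and H.~Wang}, {\em $L^p$-solutions for doubly reflected backward stochastic differential equations}, Stoch. Anal. Appl., 29 (2011), pp.~907--932.

\bibitem{EJS} {\sc N.~El~Karoui, M.~Jeanblanc-Picqu\'e, and S.~E. Shreve}, {\em Robustness of the Black and Scholes formula}, Math. Finance, 8 (1998), pp.~93--126.

\bibitem{HH} {\sc S.~Hamad\`ene and M.~Hassani}, {\em BSDEs with two reflecting barriers: the general result}, Probab. Theory Related Fields, 132 (2005), pp.~237--264.

\bibitem{HNVW} {\sc T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis}, {\em Analysis in Banach Spaces, Volume I}, Springer, 2016.

\bibitem{Kl} {\sc T.~Klimsiak}, {\em Non-semimartingale solutions of reflected BSDEs and applications to Dynkin games}, Stochastic Process. Appl., 134 (2021), pp.~208--239.

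\bibitem{KR24} {\sc T.~Klimsiak and M.~Rzymowski}, {\em Mokobodzki's intervals: an approach to Dynkin games when value process is not a semimartingale}, arXiv:2407.15601 (2024).

\bibitem{KR26} {\sc T.~Klimsiak and M.~Rzymowski}, {\em A quantitative characterization of the Mokobodzki condition}, arXiv:2609.16259 (2026).

\bibitem{KLRS} {\sc \L.~Kruk, J.~Lehoczky, K.~Ramanan, and S.~Shreve}, {\em An explicit formula for the Skorokhod map on $[0,a]$}, Ann. Probab., 35 (2007), pp.~1740--1768.

\bibitem{PZ} {\sc T.~Pham and J.~Zhang}, {\em Some norm estimates for semimartingales}, Electron. J. Probab., 18 (2013); arXiv:1107.4020.

\end{thebibliography}

\end{document}
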